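\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\mone}{m^{\mathrm{one}}}
\newcommand{\mimit}{m^{\mathrm{imit}}}
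\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Ent}{Ent}

\title{PAC Learning with Exponentially Many Correct Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner trained on demonstrations sees one correct answer per input and must produce some correct answer on a new input. Hanneke, Mansouri, Pour, Shaeiri and Wang recently characterized this task when each input has at most $\ell$ correct answers, with a sample bound of order $\eps^{-\ell}$. For proofs or programs of $T$ bits, $\ell$ can be exponential in $T$, and that bound is then doubly exponential.

We characterize the sample complexity of every class, with no restriction on $\ell$, up to polynomial changes in $T$ and $1/\eps$. The characterizing parameter is the \emph{split dimension}, a Natarajan-type dimension, of the intersections of $R$ hypotheses. A class is learnable from polynomially many demonstrations if and only if this dimension is polynomial in $T$ and $R$. The known criterion, that intersections be learnable from their full answer sets, fails in this regime by an exponential factor.

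The same method handles real-valued rewards and demonstrators of arbitrary quality. A learner can match every demonstrator from polynomially many examples if and only if the convex hull of the reward class has polynomial split dimension with a margin. Both results rest on a new sample compression scheme, whose decoder plays a variant of the cut-matching game on the space of answers.
\end{abstract}

\section{Introduction}

Learning theory seeks to explain the sample complexity of a task by a combinatorial obstruction. For classification with $k$ labels the explanation is classical: the Natarajan dimension determines the sample complexity up to logarithmic factors \cite{natarajan,bchl}. The dependence on $k$ is only logarithmic, so the theory remains informative when a label is a long string.

When labels are proofs or programs, many of them are equally correct, and the training data show just one for each input. Joshi et al.~\cite{joshi} formalized this problem of learning from \emph{demonstrations} and solved it for finite classes. Hanneke et al.~\cite{hmpsw} developed a PAC theory for arbitrary classes with at most $\ell$ correct answers per input. They proved that a class is learnable exactly when the intersections of $\ell+1$ of its members are learnable from full answer sets. Their sample bound grows as $\eps^{-\ell}$, and they showed that some classes need this many examples.

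In the motivating tasks, however, $\ell$ is enormous. Renaming variables already turns one correct program into exponentially many. A bound of $\eps^{-\ell}$ then does not distinguish the classes that can be learned from a reasonable amount of data from those that cannot. This paper gives a characterization in which the answer space enters only through the logarithm of its size.

\subsection{Learning from Demonstrations}

Let $\X$ be a countable set of inputs and $\Y$ a set of $k\ge2$ labels, with $k$ finite. The case to keep in mind is $\Y=\{0,1\}^T$. A \emph{hypothesis} $h$ assigns to each input an arbitrary set $h(x)\subseteq\Y$ of correct labels. An empty set plays the role of an undefined value. The learner receives independent pairs $(x_i,y_i)$ from an unknown distribution $\cD$ and returns a \emph{policy} $\pi$, which assigns to each input a distribution $\pi(\cdot\mid x)$ on $\Y$. We consider two goals.

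\begin{itemize}
\item[--] \emph{Correct demonstrations} \cite{joshi,hmpsw}. There is an unknown target $h^\star$ in a known class $\cH$, and $y\in h^\star(x)$ almost surely under $\cD$. The policy should satisfy
\[
\err(\pi):=\E_{x}\bigl[1-\pi(h^\star(x)\mid x)\bigr]\le\eps .
\]
\item[--] \emph{Arbitrary demonstrations} \cite{syed,joshi}. There is an unknown reward $r^\star$ in a known class $\cR\subseteq[0,1]^{\X\times\Y}$, the law $\cD$ is unrestricted, and rewards are never observed. Write $r(x,\pi)=\sum_z\pi(z\mid x)r(x,z)$. The policy should match the demonstrator:
\[
\E_x[r^\star(x,\pi)]\ge\E_{(x,y)\sim\cD}[r^\star(x,y)]-\eps .
\]
\end{itemize}
Let $\mone_\cH(\eps,\delta)$ and $\mimit_\cR(\eps,\delta)$ be the least sample sizes at which some learner meets these goals with probability at least $1-\delta$, for every target and every admissible $\cD$. Our question is the following.
\begin{center}
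\emph{Which classes can be learned from a number of demonstrations\\ that is polynomial in the length of an answer?}
\end{center}

\subsection{Main Results}\label{sec:results}

Table~\ref{tab} compares our bounds with the closest earlier ones. In a bound involving a dimension $d$, the notation $\widetilde O$ hides a universal constant and a fixed power of $\log((d+2)k/\eps)$. The letter $C$ denotes a universal constant, and all classes are nonempty.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Demonstrations & Class & Upper bound & Source\\
\midrule
correct & finite & $O(\log|\cH|/\eps)$ & \cite{joshi}\\
correct & at most $\ell$ answers & $\widetilde O_\ell(\text{dimension}/\eps^{\ell})$ & \cite{hmpsw}\\
correct & any & $\widetilde O\bigl((D_\cH(R)+1)/\eps^2\bigr)$, \ $R=\widetilde O(\eps^{-2})$ & Theorem~\ref{A}\\
arbitrary & finite & $O(\log|\cR|/\eps^2)$ & \cite{syed,joshi}\\
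arbitrary & any & $\widetilde O\bigl((d_\cR(\gamma)+1)/\eps^4\bigr)$, \ $1/\gamma=\widetilde O(1/\eps)$ & Theorem~\ref{B}\\
\bottomrule
\end{tabular}
\caption{Sample complexity at constant confidence. Theorems~\ref{A} and~\ref{B} also give lower bounds, for every class, in terms of the same dimensions.}
\label{tab}
\end{table}

\subsubsection*{Correct Demonstrations}

A \emph{split} of length $d$ consists of distinct inputs $x_1,\ldots,x_d$ and, for each $i$, a partition $\Y=Y_i^+\cup Y_i^-$ with two \emph{anchors} $a_i^+\in Y_i^+$ and $a_i^-\in Y_i^-$.

\begin{definition}[Split dimension]
A class of hypotheses \emph{shatters} a split if for every $b\in\{+,-\}^d$ it has a member $g$ with
\[
a_i^{b_i}\in g(x_i)\subseteq Y_i^{b_i}\qquad(i=1,\ldots,d).
\]
Its \emph{split dimension} is the supremum of the lengths of the splits that it shatters. Let $\cI_R(\cH)$ be the class of pointwise intersections $h_1\cap\cdots\cap h_R$ of members of $\cH$, with repetitions allowed. We write $D_\cH(R)$ for the split dimension of $\cI_R(\cH)$.
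\end{definition}

The function $D_\cH$ is nondecreasing, and the depth $R$ acts as an inverse scale. If all correct sets are singletons, then $D_\cH(R)$ is the Natarajan dimension for every $R$.

\begin{atheorem}[Correct demonstrations]\label{A}
For every class $\cH$ and all $\eps,\delta\in(0,1/10]$,
\[
\mone_\cH(\eps,\eps)\ge\frac12\,D_\cH\Bigl(\Bigl\lfloor\frac1{10\eps}\Bigr\rfloor\Bigr).
\]
Conversely, with $R=\lceil C\eps^{-2}\log^7(k/\eps)\rceil$,
\[
\mone_\cH(\eps,\delta)\le\widetilde O\Bigl(\frac{D_\cH(R)+1}{\eps^2}\Bigr)+\frac{C\log(1/\delta)}{\eps}.
\]
\end{atheorem}

The lower bound uses a demonstrator who, at each input, tosses a fair coin between two publicly known answers. The upper bound holds even against a demonstrator who chooses all the answers after seeing all the training inputs. Up to polynomial changes, the first demonstrator is therefore as hard as the second.

\subsubsection*{Arbitrary Demonstrations}

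For rewards, convex combinations take the place of intersections.

\begin{definition}[Margin split dimension]
For $\gamma>0$, let $d_\cR(\gamma)$ be the supremum of the lengths $d$ of splits with the following property. For every $b\in\{+,-\}^d$, some $r\in\conv(\cR)$ satisfies
\[
r(x_i,a_i^{b_i})\ge r(x_i,z)+\gamma\qquad\text{for all $i$ and all }z\notin Y_i^{b_i}.
\]
\end{definition}

\begin{atheorem}[Arbitrary demonstrations]\label{B}
For every reward class $\cR$ and all $\eps,\delta\in(0,1/10]$,
\[
\mimit_\cR(\eps,\eps)\ge\frac{d_\cR(10\eps)}{8\log k}.
\]
Conversely, with $\gamma=\eps/(C\log^4k\,\log(1/\eps))$,
\[
\mimit_\cR(\eps,\delta)\le\widetilde O\Bigl(\frac{d_\cR(\gamma)+1}{\eps^4}\Bigr)+\frac{C\log(1/\delta)}{\eps^2}.
\]
\end{atheorem}

Taking $k=2^T$ in the two theorems answers our question.

\begin{corollary}[Polynomial learnability]
For $T\ge1$, let $\cH_T$ and $\cR_T$ be classes with label space $\{0,1\}^T$. Then
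\begin{align*}
\mone_{\cH_T}(\eps,\delta)\le\mathrm{poly}(T,1/\eps,1/\delta)
&\iff D_{\cH_T}(R)\le\mathrm{poly}(T,R),\\
\mimit_{\cR_T}(\eps,\delta)\le\mathrm{poly}(T,1/\eps,1/\delta)
&\iff d_{\cR_T}(\gamma)\le\mathrm{poly}(T,1/\gamma).
\end{align*}
\end{corollary}

\subsubsection*{Limits of the Bounded Theory}

Theorem~\ref{A} departs from \cite{hmpsw} in two ways. It does not pass through learning from full sets, and its depth depends on the accuracy and on $\log k$. Both changes are needed.

\begin{atheorem}[Separations]\label{C}
\leavevmode
\begin{itemize}
\item[(a)] For every $k$ divisible by $4$ there is a class $\cH$ with $\mone_\cH(1/10,1/10)\ge k/8$ such that, for every $R$, one example $(x,g(x))$ with $g(x)\ne\emptyset$ suffices to learn any $g\in\cI_R(\cH)$ with zero error.
\item[(b)] Let $\eps=1/(3q)$ for an integer $q\ge2$. For arbitrarily large $k$ there is a class $\cH$ with $\mone_\cH(\eps,\eps)=\infty$ and $D_\cH(R)=0$ for all $R\le\log k/(C\eps\log(1/\eps))$.
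\end{itemize}
\end{atheorem}

\subsection{Organization}

Sections~\ref{sec:related}--\ref{sec:conclusion} contain related work, an overview of the proof, and open problems. Section~\ref{sec:prelim} introduces a condition that covers both models. Section~\ref{sec:examples} proves Theorem~\ref{C}, and Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:repair} and~\ref{sec:game} develop the two main tools, and Section~\ref{sec:upper} combines them to prove the upper bounds.

\section{Related Work}\label{sec:related}

\paragraph{Multiple correct answers.}
Our starting point is \cite{hmpsw}, which discovered that intersections govern learning from demonstrations. A shattered split is the binary case of the ``products with common labels'' that appear there as an auxiliary configuration. That paper converts them into products of fixed sets at a cost depending on $\ell$, and Theorem~\ref{C}(a) shows that some such cost is unavoidable. It also proves that no scale-free dimension with finite witnesses works when the correct sets are finite but unbounded, and asks for a scale-sensitive one. Theorem~\ref{A} settles a quantitative form of this question for demonstrations over finite label spaces. We do not treat infinite label spaces.

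\paragraph{Apprenticeship learning.}
The goal of matching a demonstrator under an unknown reward goes back to \cite{abbeel,syed}. Joshi et al.~\cite{joshi} obtain fast rates for finite reward classes. Chakraborty and Ma~\cite{cm} prove lower bounds for the worst class of a given cardinality, and study learners that return several answers. Dewasurendra~\cite{dewa} gives online guarantees through covering numbers of the reward class. Cardinality and covering conditions are sufficient for learning but not necessary, since the learner need not estimate the reward. Tree dimensions characterize online learning with several correct answers \cite{pour,shao}, but they are infinite already for thresholds.

\paragraph{Multiclass dimensions.}
Reducing many labels to two by a separate map at each input is the idea behind the $\Psi$-dimensions of \cite{bchl}. Guermeur~\cite{guermeur} introduced margin versions of them. In those settings the learner must reproduce the observed label. Here the observed label may be unpredictable while some other label is easy to predict.

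\paragraph{Techniques.}
Lemma~\ref{lem:votes} uses the method of counting shattered sets from \cite{ahhm}, in a form close to the one in \cite{hmpsw}. The passage from boosting to compression to generalization follows \cite{fs,lw86,dmy}, and choosing a policy by minimax follows \cite{syed,hmpsw}. Section~\ref{sec:game} is modeled on the cut-matching game of \cite{krv}. It borrows the entropy potential of \cite{kkov}, which was combined with well-separated clusters in \cite{hhg}, and it builds the clusters by standard ball growing. Our game differs in that the opponent chooses the direction across the cut and may send many labels to the same place, so the uniform distribution is not preserved.

\section{Technical Overview}

We describe the proof for correct demonstrations. By sampling and minimax, it is enough to solve a compression problem. Given an intersection $g$ of a few hypotheses and a list of inputs, we must briefly describe a policy that is almost always correct for $g$ on that list. The encoder knows $g$. It cannot afford to write down even one set $g(x)$, which may take $k$ bits, but it can name individual labels.

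\paragraph{Why bit-by-bit prediction fails.}
With one correct answer, we could describe its $\log_2k$ bits separately. With several, a correct choice of the first bit can make the rest unlearnable. If $g(x)=\{00,\,1f(x)\}$ for an arbitrary function $f$, then $00$ is always correct, but after committing to the first bit $1$ we must describe $f$. We therefore never discard a label.

\paragraph{Repairs.}
Color the labels at each input with two colors. We show that a short message can select a color at every input, together with a randomized map that sends all labels into that color and sends each correct label to a correct one with high probability. We call this map a \emph{repair}. To find it, we solve a linear program that moves as many labels of a batch as possible to the other color. By duality, the labels that cannot be moved mostly lie in monochromatic sets of a single deeper intersection. A small split dimension makes the colors of such labels predictable. Thus most labels can be either moved or predicted, and boosting extends this to all correct labels.

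\paragraph{Combining repairs.}
A repair of the second bit may undo a repair of the first. One can try to preserve earlier bits by conditioning, but each conditioning may double the error, for a total factor of $k$. Instead we choose the colorings adaptively and only compose and average the repairs, so that errors add. The goal is a random map on $\Y$ that nearly preserves correctness and whose output hardly depends on its input. Started from any label, such a map behaves as it does from a correct label, so its output is usually correct. An entropy argument shows that $O(\log^4k)$ colorings suffice, however the repairs are chosen.

\section{Conclusion}\label{sec:conclusion}

Up to polynomial changes, a shattered split is the only obstruction to learning from demonstrations, however many answers are correct. For correct demonstrations one looks for it among intersections, and for arbitrary demonstrations among convex combinations. These results concern sample size, and our learners are not computationally efficient. Two problems remain.

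\begin{itemize}
\item[$\star$] \emph{Exact exponents.} The depths in the two halves of Theorem~\ref{A} are about $1/\eps$ and $1/\eps^2$. Is the gap necessary? In Theorem~\ref{B} the two margins agree up to logarithmic factors, but we do not claim that the factor $\eps^{-4}$ is optimal.
\item[$\star$] \emph{Infinite label spaces.} The split dimension alone cannot suffice there, even for singletons \cite{brukhim}. Can it be combined with a DS-type dimension so that $\log\ell$ replaces $\log k$?
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$ and identify the signs $\pm$ with $\pm1$. Logarithms and entropies are natural unless a base is shown, and $\conv$ denotes the set of finite convex combinations. Whenever a construction makes a choice, we fix that choice in advance as a function of its data. Errors and reward deficits are at most one, so an $(\eps,\delta)$ guarantee bounds their expectation by $\eps+\delta$.

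\subsection{Colorings and Repairs}

A \emph{coloring} is a map $\chi:\X\times\Y\to\{\pm1\}$. A label $z$ is \emph{opposite} to a pair $(x,y)$ if $\chi(x,z)\ne\chi(x,y)$. A set $S\subseteq\X\times\Y$ is \emph{one-sided} if, for each $x$, all pairs $(x,y)\in S$ have the same color.

Consider triples $(x_i,a_i^+,a_i^-)$ with $\chi(x_i,a_i^\pm)=\pm1$. A family of one-sided sets \emph{shatters} these triples if, for every sign vector $b$, some member contains all the pairs $(x_i,a_i^{b_i})$. One-sidedness forces the inputs of shattered triples to be distinct. Together with the partitions induced by $\chi$, they therefore form a split.

A \emph{kernel} is a stochastic matrix $P$ indexed by $\Y$, with rows $P_y$. It has \emph{slack} $\beta$ for a vector $\rho\in[0,1]^\Y$ if
\[
(P\rho)(y)\ge\rho(y)-\beta\qquad\text{for every }y\in\Y .
\]
Slacks add under products of kernels. A \emph{repair} for a map $c:\Y\to\{\pm1\}$ is a kernel whose rows are all supported in one and the same color class of $c$.

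\subsection{Tame Classes}

Let $\cF\subseteq[0,1]^{\X\times\Y}$. A \emph{batch} is a list $u=((x_1,y_1),\ldots,(x_N,y_N))$, in which inputs may repeat. Put
\[
\cF_u=\{r\in\cF: r(x_j,y_j)>0\text{ for all }j\in[N]\}.
\]
Given a coloring, a set $U\subseteq[N]$ is \emph{$\gamma$-separated} in $u$ if some $\bar r\in\conv(\cF_u)$ satisfies $\bar r(x_j,y_j)\ge\bar r(x_j,z)+\gamma$ for every $j\in U$ and every $z$ opposite to $(x_j,y_j)$.

\begin{definition}
Let $0<\gamma\le1$. The class $\cF$ is \emph{$(d,\gamma)$-tame} if for every coloring $\chi$ there is a family $\cS_\chi$ of one-sided sets with two properties.
\begin{enumerate}
\item[(i)] $\cS_\chi$ shatters no $d+1$ triples.
\item[(ii)] If $U$ is $\gamma$-separated in a batch of length $N$, then some $S\in\cS_\chi$ contains $(x_j,y_j)$ for all but at most $N/20$ of the indices $j\in U$.
\end{enumerate}
\end{definition}

The upper bounds use our two dimensions only through the next lemma.

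\begin{lemma}\label{lem:tame}
Let $0<\gamma\le1$, and assume that the dimensions below are finite.
\begin{enumerate}
\item[(a)] The class $\conv(\cR)$ is $(d_\cR(\gamma),\gamma)$-tame.
\item[(b)] Let $R_0\ge1$ and $R_1=\lceil\log(20k)/\gamma\rceil$. The class of indicators $(x,y)\mapsto\mathbf 1\{y\in g(x)\}$, $g\in\cI_{R_0}(\cH)$, is $(D_\cH(R_0R_1),\gamma)$-tame.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $r\in\conv(\cR)$, let $S_r$ consist of the pairs $(x,y)$ with $r(x,y)\ge r(x,z)+\gamma$ for all opposite $z$. This set is one-sided because $\gamma>0$. Property (i) for the family of all $S_r$ follows from the definition of $d_\cR(\gamma)$. Property (ii) holds with $S=S_{\bar r}$ and no exceptions.

(b) For $g\in\cI_{R_0R_1}(\cH)$, let $S_g$ consist of the pairs $(x,y)$ such that $g(x)$ contains $y$ and no opposite label. These sets are one-sided. Triples that they shatter form a split shattered by $\cI_{R_0R_1}(\cH)$, which gives (i).

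For (ii), view $\bar r$ as a distribution on members of $\cI_{R_0}(\cH)$ that accept every pair of the batch. For $j\in U$, each label opposite to $(x_j,y_j)$ is rejected with probability at least $\gamma$. Let $g$ be the intersection of $R_1$ independent draws. Then $y_j\in g(x_j)$, and $g(x_j)$ contains an opposite label with probability at most $ke^{-\gamma R_1}\le1/20$. Some outcome therefore has at most $N/20$ exceptions.
\end{proof}

\section{Examples}\label{sec:examples}

The first two examples prove the two parts of Theorem~\ref{C}.

\begin{example}[Full sets can reveal too much]
Let $\X=[n]$ and $\Y=\{0,1\}\times[n]\times\{0,1\}$, so $k=4n$. For $f\in\{0,1\}^n$ put
\[
h_f(i)=\{(f_i,j,f_j):j\in[n]\}.
\]
Let $g$ be an intersection of such hypotheses. Let $A$ be the set of coordinates on which their vectors agree, and let $f$ be one of these vectors. Then $g(i)$ is empty for $i\notin A$, and $g(i)=\{(f_i,j,f_j):j\in A\}$ for $i\in A$. One nonempty value of $g$ thus reveals $A$ and $f|_A$, and hence all of $g$.

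Now partition the labels by their first entry, and use the anchors $(0,i,0)$ and $(1,i,1)$ at input $i$. The class shatters this split, so $D_\cH(1)=n$. The lower bound of Theorem~\ref{A} gives $\mone_\cH(1/10,1/10)\ge n/2=k/8$.
\end{example}

\begin{example}[The depth must grow]
Let $\X=\mathbb N$ and $q,s\ge2$. The labels are the two bits and the $s$-element subsets $E\subseteq[qs]$. For $t\in[qs]$ and $f:\mathbb N\to\{0,1\}$ put
\[
h_{t,f}(x)=\{f(x)\}\cup\{E:t\notin E\}.
\]
If $2R\le(q-1)s$, then any $2R$ hypotheses share a label $E$. Any two members of $\cI_R(\cH)$ then intersect at every input, so $D_\cH(R)=0$. Since $\log k=O(s\log q)$, this covers the range in Theorem~\ref{C}(b).

Choose $t$ uniformly, let the inputs be uniform on $[n]$, choose $f$ uniformly on $[n]$, and demonstrate $f(x)$. At an unseen input, each bit is wrong with probability $1/2$, and each label $E$ is wrong with probability $1/q$. A learner with $m$ examples thus has expected error at least $(1-m/n)/q$. For large $n$ this exceeds $2\eps=2/(3q)$, so $\mone_\cH(\eps,\eps)=\infty$.
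\end{example}

\begin{example}[The two dimensions differ]
Let $\X=\mathbb N$ and $\Y=[3]$. For $c\in\{1,2\}$ and $E\subseteq\mathbb N$, let $h_{c,E}(x)$ be $\{c,3\}$ on $E$ and $\{c\}$ elsewhere. An intersection of these hypotheses contains $1$ everywhere, or contains $2$ everywhere, or has all its values inside $\{3\}$. On a given split, each of the three kinds realizes at most one sign vector. Hence $D_\cH(R)\le1$ for all $R$.

View the hypotheses as binary rewards. The average of $h_{1,E}$ and $h_{2,E}$ gives reward $1/2$ to the labels $1,2$ and reward $\mathbf 1\{x\in E\}$ to the label $3$. The partition $\{3\}\cup\{1,2\}$ shows that $d_\cR(1/2)=\infty$. So this class is learnable from correct demonstrations but not from arbitrary ones.
\end{example}

\section{Lower Bounds}\label{sec:lower}

In both proofs we take a witnessing split of length $d\ge1$, let the input be uniform on $x_1,\ldots,x_d$, and draw $b\in\{\pm1\}^d$ uniformly.

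\begin{proof}[Proof of the lower bound in Theorem~\ref{A}]
Let $R=\lfloor1/(10\eps)\rfloor$, and let $g_b=h_{b,1}\cap\cdots\cap h_{b,R}$ realize $b$. The target is $h_{b,t}$ for an independent uniform $t\in[R]$, and the demonstration at $x_i$ is $a_i^{b_i}$. Suppose that the learner has $m\le d/2$ examples.

The test input $x_i$ is unseen with probability at least $1/2$. In that case $b_i$ is independent of the learner's output, so the predicted label lies outside $Y_i^{b_i}$ with probability $1/2$. Such a label is outside $g_b(x_i)$ and is rejected by at least one of the $R$ hypotheses. The sample does not depend on $t$, so the expected error is at least $1/(4R)>2\eps$. This rules out an $(\eps,\eps)$ guarantee.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{B}]
Let $r_b\in\conv(\cR)$ realize $b$ with margin $10\eps$. Given $b$, draw the target from a distribution on $\cR$ with mean $r_b$. At $x_i$, demonstrate a fixed maximizer of $r_b(x_i,\cdot)$. The target and the sample are independent given $b$, so we may compute the expected deficit with $r_b$ in place of the target. Under $r_b$, every label has nonnegative deficit, and labels outside $Y_i^{b_i}$ have deficit at least $10\eps$.

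Suppose that $m\le d/(8\log k)$, and let $Z$ consist of the sample and the learner's randomness. The bits $b_i$ are independent, and only the $m$ labels in $Z$ depend on them. Hence
\[
\sum_iI(b_i;Z)\le I(b;Z)\le m\log k\le d/8 .
\]
By Pinsker's inequality, a guess of $b_i$ based on $Z$ is correct with probability at most $1/2+\sqrt{I(b_i;Z)/2}$. The average of this over $i$ is at most $3/4$. The predicted label thus falls outside $Y_i^{b_i}$ with probability at least $1/4$, and the expected deficit is at least $10\eps/4>2\eps$.
\end{proof}

\section{Short Descriptions of Repairs}\label{sec:repair}

Throughout this section, $\cF$ is $(d,\gamma)$-tame and $\chi$ is a fixed coloring. Let $N$ be the least positive integer with
\begin{equation}\label{eq:N}
d\log_2^2(1+Nk^2)\le N/20 .
\end{equation}
Thus $N=O(1+d\log^2((d+2)k))$. All batches in this section have length $N$.

\subsection{Predicting Colors}

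\begin{lemma}[Votes]\label{lem:votes}
One can assign votes $v_1,\ldots,v_N\in\{\pm1\}$ to every batch so that $v_j$ depends only on $x_1,\ldots,x_N$ and $y_1,\ldots,y_{j-1}$, and so that for every $S\in\cS_\chi$,
\[
\#\{j:v_j\ne\chi(x_j,y_j)\}\le\frac52\Bigl(\#\{j:(x_j,y_j)\notin S\}+\frac N{20}\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $x_1,\ldots,x_N$. A \emph{specification} is a set $I\subseteq[N]$ together with one triple $(x_j,a_j^+,a_j^-)$ for each $j\in I$. For $W\subseteq\cS_\chi$, let $\Phi(W)$ count the specifications that $W$ shatters. Then $\Phi(\emptyset)=0$, and $1\le\Phi(W)\le(1+Nk^2)^d$ for nonempty $W$.

Put $W_{j,y}=\{S\in W:(x_j,y)\in S\}$. If $y$ and $y'$ have different colors at $x_j$, then
\[
\Phi(W_{j,y})+\Phi(W_{j,y'})\le\Phi(W).
\]
Indeed, by one-sidedness no specification counted on the left uses position $j$. Each of them is shattered by $W$. One that is counted twice yields a second specification shattered by $W$, obtained by adding position $j$ with the anchors $y,y'$. It follows that all labels $y$ with $\Phi(W_{j,y})>\Phi(W)/2$ have the same color at $x_j$. Call this color $c_j(W)$, and put $c_j(W)=+1$ if there are no such labels.

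Given $S\in\cS_\chi$, start from $W=\cS_\chi$ and scan $j=1,\ldots,N$. If $S$ contains a pair $(x_j,y)$ of color $-c_j(W)$, then set $f_j=-c_j(W)$, record $(j,y)$, and replace $W$ by $W_{j,y}$. Otherwise set $f_j=c_j(W)$. In both cases $f_j=\chi(x_j,y)$ whenever $(x_j,y)\in S$.

The set $S$ stays in $W$, and each record at least halves $\Phi(W)$. So there are at most $d\log_2(1+Nk^2)$ records, and they determine $f$. Let $F$ be the set of vectors $f$ obtained as $S$ varies. There are $Nk$ possible records, so \eqref{eq:N} gives $\log_2|F|\le N/20$.

Now run the weighted majority algorithm \cite{lw94} with the experts $F$ on the sequence $\chi(x_j,y_j)$, halving the weight of an expert whenever it errs. Let $v_j$ be its predictions. Suppose that it makes $a$ mistakes and the vector built from $S$ makes $a'$. Each of the $a$ mistakes multiplies the total weight by at most $3/4$, so $2^{-a'}\le|F|(3/4)^a$. The lemma follows because $a'\le\#\{j:(x_j,y_j)\notin S\}$ and $\log_2(4/3)>2/5$.
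\end{proof}

\subsection{Moving Labels across the Cut}

A \emph{flow} on a batch $u$ consists of numbers $w_j(z)\ge0$, for $j\in[N]$ and $z\in\Y$, with three properties. First, $w_j(z)=0$ unless $z$ is opposite to $(x_j,y_j)$. Second, $\sum_zw_j(z)\le1$ for each $j$. Third,
\begin{equation}\label{eq:flow}
\sum_{j,z}w_j(z)\bigl(r(x_j,z)-r(x_j,y_j)+\gamma\bigr)\ge0\qquad\text{for every }r\in\cF_u .
\end{equation}
The flows form a compact set containing zero. For each batch, fix a flow of maximum mass $|w|=\sum_{j,z}w_j(z)$.

\begin{lemma}[Duality]\label{lem:dual}
If $\cF_u\ne\emptyset$, then $U=\{j:\sum_zw_j(z)<1\}$ is $\gamma$-separated in $u$.
\end{lemma}

\begin{proof}
Consider the pairs $(j,z)$ with $j\in U$ and $z$ opposite to $(x_j,y_j)$. If there are none, the claim is trivial. Otherwise let $q$ be any distribution on them. For small $t>0$, the vector $w+tq$ has the first two properties of a flow and has mass larger than $|w|$. So it violates \eqref{eq:flow} for some $r\in\cF_u$. Since $w$ satisfies \eqref{eq:flow}, this $r$ has
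\[
\E_{(j,z)\sim q}\bigl[r(x_j,y_j)-r(x_j,z)\bigr]>\gamma .
\]
This condition is open in $q$, so by compactness finitely many $r$ serve all $q$. The minimax theorem gives one convex combination of them that satisfies the inequality for every pair $(j,z)$.
\end{proof}

For $r\in\cF_u$, define the \emph{score} of position $j$ by
\begin{equation}\label{eq:score}
\alpha_j=v_j\,\chi(x_j,y_j)+\frac5\gamma\sum_zw_j(z)\bigl(r(x_j,z)-r(x_j,y_j)+2\gamma\bigr).
\end{equation}
The first term rewards predicting the color. The second rewards moving the label at little cost.

\begin{lemma}[Predict or move]\label{lem:score}
For every batch $u$ and every $r\in\cF_u$, we have $\sum_j\alpha_j\ge N/2$.
\end{lemma}

\begin{proof}
At most $|w|$ positions lie outside $U$. By Lemma~\ref{lem:dual} and tameness, some $S\in\cS_\chi$ contains the pairs at all but $|w|+N/20$ positions. By Lemma~\ref{lem:votes}, at most $\frac52|w|+N/4$ votes are wrong. So the first terms of \eqref{eq:score} sum to at least $N/2-5|w|$. By \eqref{eq:flow}, the second terms sum to at least $5|w|$.
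\end{proof}

\subsection{Boosting}

A \emph{template} $\tau$ is a position $j\in[N]$ together with pairs for the other $N-1$ positions. Inserting $(x,y)$ at position $j$ completes it to a batch. Write $v_\tau(x)$, $w_\tau(x,y,\cdot)$ and $\alpha_\tau(x,y)$ for the vote, flow and score at that position. The vote does not depend on $y$. Neither the vote nor the flow depends on $r$, so a decoder can compute both from $\tau$.

Let $\kappa=1$ if all functions in $\cF$ are $\{0,1\}$-valued, and $\kappa=2$ otherwise. For $n\ge1$ put
\begin{equation}\label{eq:M}
V=352\,\gamma^{-\kappa},\qquad M=\lceil16V\log(2nk)\rceil .
\end{equation}

\begin{proposition}[Describing repairs]\label{prop:repair}
There is a rule that turns any $M$ templates into a repair $\phi_x$ for $\chi(x,\cdot)$ at every $x\in\X$, with the following property. For every $r\in\cF$ and every nonempty set $X_0$ of at most $n$ inputs, there are $M$ templates with inputs in $X_0$ such that $\phi_x$ has slack $2\gamma$ for $r(x,\cdot)$ at every $x\in X_0$.
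\end{proposition}

\begin{proof}
\emph{The rule.} Given $\tau_1,\ldots,\tau_M$ and $x$, let $\sigma$ be the sign of $\sum_tv_{\tau_t}(x)$, with ties going to $+1$. If no label has color $\sigma$ at $x$, let $\phi_x$ be the identity. Otherwise $\phi_x$ fixes every label of color $\sigma$. For a label $y$ of color $-\sigma$, its row is the normalization of $\sum_tw_{\tau_t}(x,y,\cdot)$. If this sum is zero, the row is a point mass on a label of color $\sigma$. In all cases $\phi_x$ is a repair.

\emph{One good template.} Let $\Omega=\{(x,y)\in X_0\times\Y:r(x,y)>0\}$. If $\Omega$ is empty, any templates work. Otherwise let $\mu$ be a distribution on $\Omega$, and draw a batch $u$ from $\mu^N$. Then $r\in\cF_u$, so by Lemma~\ref{lem:score} some position has expected score at least $1/2$. Fixing suitable pairs at the other positions gives a template $\tau$ with $\E_\mu\alpha_\tau\ge1/2$.

This template also has $\E_\mu\alpha_\tau^2\le V$. Indeed, $|\alpha_\tau|\le11+5/\gamma\le16/\gamma$, which suffices when $\kappa=2$. When $\kappa=1$, we have $r=1$ on $\Omega$, and hence $\alpha_\tau\le11$ there. Since the mean is nonnegative, $\E_\mu|\alpha_\tau|\le22$, and so $\E_\mu\alpha_\tau^2\le22\cdot16/\gamma=V$.

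Put $\eta=1/(4V)$. Using $e^{-a}\le1-a+a^2$ for $|a|\le1$, we obtain
\begin{equation}\label{eq:drop}
\E_\mu e^{-\eta\alpha_\tau}\le1-\frac\eta2+\eta^2V=1-\frac1{16V}.
\end{equation}

\emph{All pairs at once.} Choose the templates in turn. After $t$ choices, give $(x,y)\in\Omega$ the weight $\exp(-\eta\sum_{i\le t}\alpha_{\tau_i}(x,y))$, and choose $\tau_{t+1}$ to satisfy \eqref{eq:drop} for the normalized weights. The total weight starts at most at $nk$ and ends at most at $nk\,e^{-M/(16V)}<1$. Hence
\begin{equation}\label{eq:positive}
\sum_{t=1}^M\alpha_{\tau_t}(x,y)>0\qquad\text{for every }(x,y)\in\Omega .
\end{equation}

Finally, fix $x\in X_0$ and $y\in\Y$. The slack inequality at $y$ is trivial if $r(x,y)=0$ or if $\phi_x$ fixes $y$. Otherwise $(x,y)\in\Omega$ and $\chi(x,y)=-\sigma$, so the votes contribute at most zero to \eqref{eq:positive}. Therefore
\[
\sum_{t,z}w_{\tau_t}(x,y,z)\bigl(r(x,z)-r(x,y)+2\gamma\bigr)>0 .
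\]
The total flow is thus nonzero, and dividing by it gives the slack inequality at $y$.
\end{proof}

\section{The Cut-Repair Game}\label{sec:game}

This section concerns a single input and involves no class. In each round of the \emph{cut-repair game}, a player announces a map $c:\Y\to\{\pm1\}$, and an opponent answers with an arbitrary repair for $c$. Put
\[
\Lambda=\lceil\log_2k\rceil,\qquad J=1000\Lambda^4 .
\]

\begin{proposition}\label{prop:game}
The player has a deterministic strategy that, after $J$ rounds, produces a kernel $Q$ with the following properties.
\begin{enumerate}
\item[(i)] Any two rows of $Q$ are within total variation distance $1/2$.
\item[(ii)] For all $\rho\in[0,1]^\Y$ and $\beta\ge0$, if every answer has slack $\beta$ for $\rho$, then $Q$ has slack $J\beta$ for $\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
The player keeps a kernel $P$, initially the identity. Let $\Delta(y,z)$ be the total variation distance between $P_y$ and $P_z$, and put $\theta=1/(12\Lambda)$. The \emph{level} of a label $y$ is $\lfloor2\Ent(P_y)/\theta^2\rfloor$, where $\Ent$ is Shannon entropy. Let $L$ be the set of labels at the lowest occupied level. In each round, the player either finishes or raises the level of at least a sixth of $L$.

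\emph{Separated clusters.} Start from $L'=L$ and repeat the following while $L'$ is nonempty. Pick $y\in L'$ and put $B_t=\{z\in L':\Delta(y,z)\le2t\theta\}$. Let $t\ge0$ be least with $|B_{t+1}|\le2|B_t|$. Declare $B_t$ a \emph{cluster}, and delete $B_{t+1}$ from $L'$.

By the choice of $t$ we have $2^t\le|B_t|\le k$, so each cluster lies within distance $2\Lambda\theta$ of its center. Labels in different clusters are at distance more than $2\theta$. Together the clusters contain at least half of $L$.

\emph{The cut.} If some cluster has at least $|L|/6$ labels, call the round \emph{concentrated} and let $K$ be that cluster. Otherwise form $K$ by adding clusters until it has at least $|L|/6$ labels. In this second case $|K|<|L|/3$, so the union $K'$ of the remaining clusters also has at least $|L|/6$ labels. The player gives the color $+1$ exactly to
\[
A=\{z\in\Y:\Delta(y,z)\le\theta\text{ for some }y\in K\}.
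\]
Let $\phi$ be the opponent's answer. There are three cases.
\begin{enumerate}
\item The rows of $\phi$ are supported in $A$, and the round is concentrated. The player sets $Q=\phi P$ and ignores all later rounds. The set $A$ has diameter at most $2(2\Lambda+1)\theta\le1/2$. Every row of $Q$ is a mixture of rows $P_z$ with $z\in A$, so (i) holds.
\item The rows of $\phi$ are supported in $A$, and the round is not concentrated. The player \emph{moves} the labels of $K'$.
\item The rows of $\phi$ are supported in $\Y\setminus A$. The player moves the labels of $K$.
\end{enumerate}
To move a set of labels is to replace, simultaneously for each $y$ in it, the row $P_y$ by
\[
P'_y=\tfrac12P_y+\tfrac12(\phi P)_y=\sum_z\phi_y(z)\,\frac{P_y+P_z}2 .
\]
All other rows stay the same.

\emph{Progress.} In cases 2 and 3, each moved label $y$ is at distance more than $\theta$ from every $z$ in the support of $\phi_y$. For such $z$, put $p=(P_y+P_z)/2$. Pinsker's inequality gives
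\[
\Ent(p)-\frac{\Ent(P_y)+\Ent(P_z)}2=\frac{\mathrm{KL}(P_y\|p)+\mathrm{KL}(P_z\|p)}2\ge\frac{\Delta(y,z)^2}2>\frac{\theta^2}2 .
\]
If the lowest level is $\lambda$, then every row has entropy at least $\lambda\theta^2/2$. By concavity, $\Ent(P'_y)>(\lambda+1)\theta^2/2$. So every moved label rises above level $\lambda$.

At least a sixth of $L$ is moved in each such round, and $(5/6)^4<1/2$. Hence the lowest level increases within $4\Lambda$ rounds. Entropies lie in $[0,\log k]$, so there are at most $1+288\Lambda^2\log k\le201\Lambda^3$ levels. Case 1 must therefore occur within $804\Lambda^4+1\le J$ rounds.

\emph{Slack.} The identity has slack zero. If $P$ has slack $e$ for $\rho$, then $\phi P$ has slack $e+\beta$, and so does the updated kernel. This proves (ii).
\end{proof}

For $0<\eps<1$ define
\begin{equation}\label{eq:gamma}
s=\lceil\log_2(2/\eps)\rceil,\qquad\gamma(\eps)=\frac{\eps}{4sJ}.
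\end{equation}

\begin{corollary}\label{cor:game}
Let $p$ be the first row of $Q^s$. If every answer has slack $2\gamma(\eps)$ for $\rho\in[0,1]^\Y$, then $\sum_zp(z)\rho(z)\ge\max_y\rho(y)-\eps$.
\end{corollary}

\begin{proof}
By (i), two copies of the Markov chain $Q$ can be coupled to meet with probability at least $1/2$ at each step. So any two rows of $Q^s$ are within distance $2^{-s}\le\eps/2$. By (ii), $Q^s$ has slack $2sJ\gamma(\eps)=\eps/2$. Comparing $p$ with the row of a maximizer of $\rho$ proves the claim.
\end{proof}

\section{Compression and the Upper Bounds}\label{sec:upper}

\subsection{A Compression Scheme for Near-Optimal Answers}

\begin{theorem}[Compression]\label{thm:compress}
Let $0<\eps<1$ and $n\ge1$, and let $\cF$ be $(d,\gamma(\eps))$-tame. Define $N$ and $M$ by \eqref{eq:N} and \eqref{eq:M} with $\gamma=\gamma(\eps)$. There is a decoder from lists of $JM$ templates to policies with the following property. For every $r\in\cF$ and all inputs $x_1,\ldots,x_n$, some list that uses only these inputs decodes to a policy $\pi$ with
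\[
r(x_i,\pi)\ge\max_yr(x_i,y)-\eps\qquad(i\in[n]).
\]
\end{theorem}

\begin{proof}
The decoder plays a separate cut-repair game at each $x\in\X$, using the strategy of Proposition~\ref{prop:game}. In round $t$, the announcements at all inputs form a coloring $\chi_t$. The decoder applies the rule of Proposition~\ref{prop:repair} for $\chi_t$ to the $t$th group of $M$ templates. It uses the resulting repair $\phi_x$ as the opponent's answer at $x$. After $J$ rounds, it lets $\pi(\cdot\mid x)$ be the distribution of Corollary~\ref{cor:game}.

The coloring $\chi_t$ is determined by the first $t-1$ groups. The encoder can therefore choose the groups in order, applying Proposition~\ref{prop:repair} to $\chi_t$, $r$ and $\{x_1,\ldots,x_n\}$. At each $x_i$, every answer then has slack $2\gamma(\eps)$ for $r(x_i,\cdot)$, and Corollary~\ref{cor:game} applies.
\end{proof}

Put $B=JMN$. A \emph{description} is a list of $JM$ templates in which every input is replaced by an index in $[n]$. Its labels are arbitrary and need not be demonstrated ones. A description mentions at most $B$ indices, and the number of descriptions is at most
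\[
\bigl(N(nk)^{N-1}\bigr)^{JM}\le(2nk)^B .
\]
On a sample of size $n$, each description yields a \emph{decoded policy}, which depends only on the inputs at the mentioned indices. By \eqref{eq:N}, \eqref{eq:M} and \eqref{eq:gamma},
\begin{equation}\label{eq:B}
B\le\widetilde O\bigl((d+1)\eps^{-\kappa}\bigr)\cdot\log(2nk).
\end{equation}
In the two proofs below, $\Gamma=B\log(2nk)+\log(2/\delta)$. Note that $\Gamma\ge B$.

\subsection{Correct Demonstrations}

\begin{proof}[Proof of the upper bound in Theorem~\ref{A}]
We obtain error $13\eps$; the theorem follows by rescaling. Let $R_0=\lceil\log(k/\eps)/\eps\rceil$ and $R_1=\lceil\log(20k)/\gamma(\eps)\rceil$. Then $R_0R_1=O(\eps^{-2}\log^7(k/\eps))$. We may assume that $d=D_\cH(R_0R_1)$ is finite. By Lemma~\ref{lem:tame}(b), Theorem~\ref{thm:compress} applies to the indicators of $\cI_{R_0}(\cH)$, with $\kappa=1$.

\emph{The learner.} Given $(x_1,y_1),\ldots,(x_n,y_n)$, call $h\in\cH$ \emph{consistent} if $y_i\in h(x_i)$ for all $i$, and put
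\[
\widehat\err_h(\pi)=\frac1n\sum_{i=1}^n\bigl(1-\pi(h(x_i)\mid x_i)\bigr).
\]
The learner returns a mixture $\pi$ of decoded policies with $\widehat\err_h(\pi)\le3\eps$ for every consistent $h$.

\emph{Such a mixture exists.} There are finitely many descriptions, and finitely many restrictions of hypotheses to the sample. By the minimax theorem, it suffices to fix a finitely supported distribution $\nu$ on consistent hypotheses and find a decoded policy with $\E_{h\sim\nu}\widehat\err_h(\pi)\le3\eps$.

Call a label $z$ \emph{risky} at $x_i$ if $\Pr_{h\sim\nu}[z\notin h(x_i)]>\eps$. The intersection of $R_0$ independent draws from $\nu$ contains a risky label at $x_i$ with probability at most $ke^{-\eps R_0}\le\eps$. Fix an outcome $g$ for which this happens at no more than $\eps n$ indices. Every $g(x_i)$ contains $y_i$ and is thus nonempty. Theorem~\ref{thm:compress} gives a decoded policy with $\pi(g(x_i)\mid x_i)\ge1-\eps$ for all $i$. At an index where $g(x_i)$ has no risky label, its error averaged over $\nu$ is at most $2\eps$. The other indices add at most $\eps$ to the average.

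\emph{Generalization.} Fix a description, and condition on the inputs that it mentions. Its policy $\pi$ is then fixed. The errors against $h^\star$ at the other inputs, of which there are at least $n-B$, are independent variables $Z_i\in[0,1]$ with mean $\err(\pi)$. Since $e^{-a}\le1-a/2$ on $[0,1]$, we have $\E e^{-Z_i}\le e^{-\err(\pi)/2}$. By Markov's inequality, except with probability $e^{-\Gamma}$,
\[
\tfrac12(n-B)\err(\pi)\le n\,\widehat\err_{h^\star}(\pi)+\Gamma .
\]
By a union bound, with probability at least $1-\delta$ this holds for all decoded policies. It is affine in $\pi$, so it holds for their mixtures too. This event depends only on the inputs and on $h^\star$, so it is unaffected by how the correct labels were chosen.

Suppose that $n\ge4\Gamma/\eps$, which implies $n\ge2B$. The target is consistent, so the learner's error is at most $4\cdot3\eps+4\Gamma/n\le13\eps$. By \eqref{eq:B}, the condition on $n$ is met at a sample size of $\widetilde O((d+1)/\eps^2)+O(\log(1/\delta)/\eps)$.
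\end{proof}

\begin{remark}[Single-label predictors]
In \cite{hmpsw} the learner returns a function $\X\to\Y$. The rounding idea of that paper gives one here as well. Let $\xi=\eps/\log(1/\delta)$. With probability at least $1-\delta$, a further $\lceil\xi^{-1}\log(1/(\xi\delta))\rceil$ examples include every input of mass above $\xi$. Repeat a demonstrated label at each observed input, and sample from $\pi$ independently at all other inputs. If $\err(\pi)\le\eps$, the resulting error is a sum of independent terms in $[0,\xi]$ with total mean at most $\eps$. By a Chernoff bound, it exceeds $3\eps$ with probability at most $\delta$.
\end{remark}

\subsection{Arbitrary Demonstrations}

\begin{proof}[Proof of the upper bound in Theorem~\ref{B}]
We obtain deficit $3\eps$; the theorem again follows by rescaling. We may assume that $d=d_\cR(\gamma(\eps))$ is finite. By Lemma~\ref{lem:tame}(a), Theorem~\ref{thm:compress} applies to $\conv(\cR)$, with $\kappa\le2$.

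\emph{The learner.} Return a mixture $\pi$ of decoded policies such that
\begin{equation}\label{eq:dominate}
\frac1n\sum_{i=1}^nr(x_i,\pi)\ge\frac1n\sum_{i=1}^nr(x_i,y_i)-\eps\qquad\text{for every }r\in\cR .
\end{equation}
For each $r\in\conv(\cR)$ separately, Theorem~\ref{thm:compress} gives a decoded policy that satisfies this inequality. By minimax, any finitely many of the constraints \eqref{eq:dominate} have a common solution. The mixtures form a compact simplex and the constraints are closed, so all of them have a common solution.

\emph{Generalization.} Fix a description and condition on the inputs that it mentions. These contribute at most $B/n$ to its empirical reward. Hoeffding's inequality for the other inputs shows that, except with probability $e^{-\Gamma}$,
\[
\frac1n\sum_{i=1}^nr^\star(x_i,\pi)\le\E_x[r^\star(x,\pi)]+\frac Bn+\sqrt{\frac\Gamma{2n}} .
\]
With probability at least $1-\delta/2$, this holds for all decoded policies and hence for their mixtures. By Hoeffding's inequality again, with probability at least $1-\delta/2$,
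\[
\E_\cD[r^\star(x,y)]\le\frac1n\sum_{i=1}^nr^\star(x_i,y_i)+\sqrt{\frac\Gamma{2n}} .
\]
If $n\ge2\Gamma/\eps^2$, these two inequalities and \eqref{eq:dominate} bound the deficit by $3\eps$. By \eqref{eq:B}, this condition is met at a sample size of $\widetilde O((d+1)/\eps^4)+O(\log(1/\delta)/\eps^2)$.
\end{proof}

\end{document}
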